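# The Exact Price of Calibration in Binary Classification for Sources with Multiple Subclasses

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study binary classification from training sequences when each class consists of several subclasses. Kuramata and Yagi determined the maximum type-I error exponent $\hat\lambda(\epsilon)$ at type-II error level $\epsilon$. Their classifier gives up the hardest subclasses, using a threshold that depends on the unknown sources. We ask what fraction of $\hat\lambda(\epsilon)$ can be guaranteed by one classifier that meets the level $\epsilon$ for all sources. The answer is a dichotomy. If the subclasses of weight at most $\epsilon$ have total weight at most $\epsilon$, nothing is lost. Otherwise, on every alphabet with at least three letters, the best fraction is a constant $\xi(\gamma)<1$ that depends only on the ratio $\gamma$ of training length to test length. We give a formula for $\xi(\gamma)$ for every $\gamma$, and show that it equals $(\gamma+1)/(\gamma+5)$ for $2/5\le\gamma\le9/4$. For equal lengths exactly one third of the exponent survives, and an explicit classifier attains this. The loss vanishes only logarithmically as the training grows: $1-\xi(\gamma)\sim 0.261\ldots/\log\gamma$.

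**Keywords:** binary classification; error exponent; multiple subclasses; competitive minimax

## 1. Introduction

### 1.1. Background

In binary classification, a test sequence must be assigned to one of two sources that are known only through training sequences. Kuramata and Yagi [1] treated sources that are mixtures of memoryless subclasses. They found the largest type-I error exponent $\hat\lambda(\epsilon)$ that can be guaranteed for all sources while the type-II error probability at a given pair of sources is asymptotically at most $\epsilon$.

Subclasses make this exponent depend on $\epsilon$. The optimal classifier spends its type-II allowance by misclassifying the subclasses of the second source that lie closest to the first. To do so it sets its threshold just below $\hat\lambda(\epsilon)$, which is a function of the unknown sources.

We ask how much of the exponent remains when *the classifier must find out for itself which subclasses to give up*. The training sequences estimate every subclass consistently, so one might expect no loss. However, an error exponent is governed by rare events, and these include training data that put the subclasses in the wrong order.

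### 1.2. Contributions

We call a classifier *calibrated* if its type-II error probability is asymptotically at most $\epsilon$ for all sources. Theorem 1 characterizes the continuous exponent functions that calibrated classifiers attain.

Our main result, Theorem 2, determines the largest fraction of $\hat\lambda(\epsilon)$ that is attainable for all sources at once. Whenever there is a choice of subclasses to give up, this fraction is a number $\xi(\gamma)<1$. It does not depend on the numbers of subclasses, their weights, the level $\epsilon$, or the alphabet, provided there are at least three letters.

Theorem 3 evaluates $\xi(\gamma)$ for $2/5\le\gamma\le 9/4$, where the binary alphabet is also settled, and gives sharp asymptotics as $\gamma\to0$ and $\gamma\to\infty$. Theorem 4 gives a simple optimal classifier for $\gamma=1$. It is the classifier of [1] with an estimated threshold and with the training data of the first class counted at half weight.

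### 1.3. Related Work

Without subclasses, the formulation of [1] is due to Gutman [2] and Zhou et al. [3]. Han and Nomura [4] treated known mixed sources.

The closest results on calibrated classifiers concern sources without subclasses. Zhou et al. [3, Proposition 4] showed that Gutman's test, run at a fixed level for all sources, has a Rényi divergence as its exponent. Zhu et al. [5] proved this exponent optimal among two-sample tests. Grootveld et al. [6] gave a strong converse, and Harsha et al. [7] a second-order analysis. In that setting one test has the best exponent for all sources simultaneously. Corollary 1 shows exactly when subclasses destroy this property.

Maximizing a uniformly attainable fraction of a source-dependent exponent is the competitive minimax criterion of Feder and Merhav [8]. Source-dependent exponent constraints were studied by Levitan and Merhav [9] and, for sequential classification, by Li and Wang [10]. Theorem 1 adapts the approach of [8,9] to our setting. The main work here is to solve the resulting optimization problem, for which we use the rearrangement inequality of Lorentz [11].

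### 1.4. Organization

Section 2 sets up the problem. Section 3 states the main results and proves the dichotomy. Section 4 gives the explicit classifier, Section 5 gives examples, and Section 6 concludes. The remaining proofs are in the appendices.

## 2. Problem Formulation

### 2.1. Notation

The alphabet $\mathcal X$ is finite with $|\mathcal X|\ge2$, and $\mathcal P(\mathcal X)$ is the set of distributions on it. We write $q_{\boldsymbol x}$ for the type of a sequence $\boldsymbol x$ and $D$ for relative entropy. Logarithms are natural.

For $a,p\ge0$, let $d(a\|p):=a\log(a/p)-a+p$, with $d(0\|p)=p$ and $d(a\|0)=\infty$ for $a>0$. Then $D(A\|R)=\sum_x d(A(x)\|R(x))$. For fixed $\gamma>0$, define

$$g(p,y):=\min_{m\ge0}\{\gamma d(p\|m)+d(y\|m)\}=\gamma p\log\frac{(1+\gamma)p}{\gamma p+y}+y\log\frac{(1+\gamma)y}{\gamma p+y},\tag{1}$$

$$h(p,y):=\min_{b\ge0}\{d(b\|p)+\gamma d(b\|y)\}=p+\gamma y-(1+\gamma)p^{\frac1{1+\gamma}}y^{\frac\gamma{1+\gamma}},\tag{2}$$

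$$\psi(p,r):=\min_{a\ge0}\{d(a\|p)+d(a\|r)\}=(\sqrt p-\sqrt r)^2.\tag{3}$$

These functions are continuous, non-negative, homogeneous of degree one, convex in each variable, and zero on the diagonal. For distributions $R$ and $Y$, put

$$G(R,Y):=\sum_x g(R(x),Y(x)),\qquad H(R,Y):=\sum_x h(R(x),Y(x)).$$

Thus $G(R,Y)$ is the generalized Jensen–Shannon divergence $\mathrm{GJS}(R,Y,\gamma)$ of [1,3].

### 2.2. Source with Multiple Subclasses

The first source has subclasses $P_1^i$, $i\in\mathcal S=\{1,\dots,s\}$, with weights $v(i)$. The second has subclasses $P_2^j$, $j\in\mathcal U=\{1,\dots,u\}$, with weights $w(j)$. The weights are positive, fixed and known, and sum to one for each source.

The unknown pair $P=(P_1,P_2)$ ranges over $\mathcal M:=\mathcal P(\mathcal X)^{s+u}$. For $T,P\in\mathcal M$ we write

$$D(T\|P):=\sum_i D(T_1^i\|P_1^i)+\sum_j D(T_2^j\|P_2^j).$$

### 2.3. System Model

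The model is that of [1]. Each subclass independently supplies one i.i.d. training sequence of length $N=\lceil\gamma n\rceil$. We denote these by $\boldsymbol t_1^i$ and $\boldsymbol t_2^j$, and their tuple of types by $q_{\boldsymbol t}=(q_{\boldsymbol t_1},q_{\boldsymbol t_2})\in\mathcal M$.

Independently of the training data, one of the two sources selects a subclass according to its weights and emits an i.i.d. test sequence $\boldsymbol x$ of length $n$. A classifier is a sequence of possibly randomized tests $\phi^n(\boldsymbol x,\boldsymbol t_1,\boldsymbol t_2)\in\{1,2\}$. The type-I error probability $\beta_1(\phi^n|P)$ is the probability of output 2 when $\boldsymbol x$ comes from the first source. The type-II error probability $\beta_2(\phi^n|P)$ is defined symmetrically.

### 2.4. Maximum Attainable Fraction of the Error Exponent

Call $\mathcal B\subseteq\mathcal U$ *affordable* if $w(\mathcal B)\le\epsilon$, where $\epsilon\in[0,1)$. Let $\mathrm{MGJS}(P_1,Q,\gamma):=\min_i\mathrm{GJS}(P_1^i,Q,\gamma)$. The exponent of [1, Theorem 2] is

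$$\begin{aligned}\hat\lambda_\gamma(\epsilon|P)&:=\sup\big\{\lambda:\{j:\mathrm{MGJS}(P_1,P_2^j,\gamma)<\lambda\}\text{ is affordable}\big\}\\&=\max_{\mathcal B\text{ affordable}}\ \min_{j\notin\mathcal B}\mathrm{MGJS}(P_1,P_2^j,\gamma).\end{aligned}\tag{4}$$

We abbreviate it as $\hat\lambda(P)$. The second expression shows that $\hat\lambda$ is continuous and that the supremum is attained.

**Definition 1.** A classifier is *calibrated* if $\limsup_n\beta_2(\phi^n|P)\le\epsilon$ for all $P\in\mathcal M$. A function $E:\mathcal M\to[0,\infty]$ is *attainable* if some calibrated classifier satisfies

$$\liminf_{n\to\infty}-\frac1n\log\beta_1(\phi^n|P)\ge E(P)\quad\text{for all }P\in\mathcal M.$$

**Definition 2.** The *maximum attainable fraction* is $\xi^*:=\sup\{c\ge0:c\hat\lambda\text{ is attainable}\}$.

## 3. Main Result

### 3.1. A Criterion for Attainable Error Exponents

For $T,P\in\mathcal M$, define

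$$C_{ij}(T\|P):=D(T_2^j\|P_1^i)+\gamma D(T\|P).$$

Suppose the true pair is $P$ and the test sequence comes from $P_1^i$. Then $C_{ij}(T\|P)$ is the exponent of the event that the training data look like $T$ and the test sequence looks like $T_2^j$. To attain $E$, a classifier that sees $T$ must therefore give up the subclasses in

$$\mathcal F_E(T):=\{j\in\mathcal U: C_{ij}(T\|P)<E(P)\text{ for some }P\in\mathcal M,\ i\in\mathcal S\}.$$

**Theorem 1.** *If $E$ is attainable, then $\mathcal F_E(T)$ is affordable for every $T\in\mathcal M$. For finite continuous $E$ the converse holds, and $E$ is attained by the test*

$$\phi^n=2\iff\|q_{\boldsymbol x}-q_{\boldsymbol t_2^j}\|_1\le n^{-1/3}\ \text{ for some }j\notin\mathcal F_E(q_{\boldsymbol t}),\tag{5}$$

*which satisfies $\sup_P\beta_2(\phi^n|P)\le\epsilon+o(1)$.*

**Proof.** See Appendix A. □

### 3.2. The Maximum Attainable Fraction

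Let $\mathcal L:=\{j\in\mathcal U:w(j)\le\epsilon\}$ be the set of subclasses that are individually affordable. Define

$$\xi(\gamma):=\inf\frac{\gamma\psi(p,r)+h(p,z)+h(r,y)}{g(p,y)+g(r,z)},\tag{6}$$

where the infimum is over real numbers $p,r,y,z\ge0$ for which the denominator is positive. By continuity, it suffices to take all four positive.

**Theorem 2.** *Let $\gamma>0$ and $\epsilon\in[0,1)$.*

*(a) If $w(\mathcal L)\le\epsilon$, then $\xi^*=1$.*

*(b) If $w(\mathcal L)>\epsilon$, then $\xi(\gamma)\le\xi^*\le\frac{\gamma+1}{\gamma+5}$. If also $|\mathcal X|\ge3$, then $\xi^*=\xi(\gamma)$.*

**Proof.** See Section 3.3. □

**Corollary 1.** *There is a calibrated classifier whose type-I exponent is at least that of every calibrated classifier, at every $P$, if and only if $w(\mathcal L)\le\epsilon$.*

**Proof.** See Appendix A. □

**Remark 1.** We show below that $E_{\mathcal B}(P):=\min_{j\notin\mathcal B}\mathrm{MGJS}(P_1,P_2^j,\gamma)$ is attainable for each affordable $\mathcal B$. By (4), $\hat\lambda=\max_{\mathcal B}E_{\mathcal B}$. A classifier that is told only which subclasses to give up therefore loses nothing. The whole loss in (b) comes from making this choice.

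### 3.3. Proof of Theorem 2

#### 3.3.1. Achievability Part

We need two lemmas. Subscripts on functions of two real variables denote partial derivatives.

**Lemma 1.** *(a) Let $f$ be $C^2$ on $(0,\infty)^2$. If $f$ and its gradient vanish on the diagonal and $f_{12}\le0$, then $f\ge0$.*

*(b) We have $h_{12}\le g_{12}<0$ and $g\le h$.*

**Proof.** For $p<y$ we have $f(p,y)=-\int_p^y\int_p^b f_{12}(a,b)\,da\,db$, and the case $p>y$ is symmetric. This proves (a). Next,

$$g_{12}(p,y)=-\frac{\gamma}{\gamma p+y},\qquad h_{12}(p,y)=-\frac{\gamma}{(1+\gamma)p^{\gamma/(1+\gamma)}y^{1/(1+\gamma)}}.$$

The weighted AM–GM inequality gives $h_{12}\le g_{12}$. Now apply (a) to $h-g$. □

For $\gamma=1$ we have $h=\psi$, and $g\le h$ is the classical bound on Jensen–Shannon divergence by squared Hellinger distance.

Let $\mathcal B$ be affordable and $j\notin\mathcal B$. By (2) and Lemma 1,

$$C_{ij}(T\|P)\ge H(P_1^i,P_2^j)\ge G(P_1^i,P_2^j)\ge E_{\mathcal B}(P).$$

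Hence $\mathcal F_{E_{\mathcal B}}(T)\subseteq\mathcal B$, and $E_{\mathcal B}$ is attainable by Theorem 1. In case (a), $\mathcal L$ is affordable and contains every affordable set. Thus $\hat\lambda=E_{\mathcal L}$ and $\xi^*\ge1$.

For case (b), we extend the inequality defining $\xi(\gamma)$ from two pairs of numbers to any number of pairs.

**Lemma 2.** *Let $A,R_1,\dots,R_m,Y_1,\dots,Y_m\in\mathcal P(\mathcal X)$, and let $\sigma$ be a permutation of $\{1,\dots,m\}$. Then*

$$\xi(\gamma)\sum_l G(R_{\sigma(l)},Y_l)\le\sum_l\big[H(R_l,Y_l)+\gamma D(A\|R_l)\big].$$

**Proof.** We argue letter by letter. Fix $x$ and put $a=A(x)$. Let $p_1\le\dots\le p_m$ and $y_1\le\dots\le y_m$ be the numbers $R_l(x)$ and $Y_l(x)$, sorted separately. Write $l'=m+1-l$.

If $f_{12}\le0$, then $f(p,y)+f(\tilde p,\tilde y)\le f(p,\tilde y)+f(\tilde p,y)$ whenever $p\le\tilde p$ and $y\le\tilde y$. By successive exchanges, the sum of $f$ over a matching of the two lists is smallest for the order-preserving matching and largest for the order-reversing one [11]. This applies to both $g$ and $h$, so it suffices to prove

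$$\xi(\gamma)\sum_l g(p_l,y_{l'})\le\sum_l\big[h(p_l,y_l)+\gamma d(a\|p_l)\big].\tag{7}$$

By (6) and (3), for every $l$,

$$\xi(\gamma)\big[g(p_l,y_{l'})+g(p_{l'},y_l)\big]\le h(p_l,y_l)+h(p_{l'},y_{l'})+\gamma d(a\|p_l)+\gamma d(a\|p_{l'}).$$

Summing over $l$ and dividing by two gives (7). □

Let $E=\xi(\gamma)\hat\lambda$, and suppose that $\mathcal F:=\mathcal F_E(T)$ is not affordable for some $T$. For each $j\in\mathcal F$, choose $P^{[j]}\in\mathcal M$ and $i(j)\in\mathcal S$ with

$$C_{i(j)j}(T\|P^{[j]})<\xi(\gamma)\hat\lambda(P^{[j]}).$$

Under $P^{[j]}$, the subclasses of the second source whose MGJS from the first source is below $\hat\lambda(P^{[j]})$ form an affordable set. Some $k(j)\in\mathcal F$ therefore lies outside this set. The map $k:\mathcal F\to\mathcal F$ has a cycle $j_1,\dots,j_m$, where $m\ge1$, $j_{l+1}=k(j_l)$, and indices are taken modulo $m$.

Put $i_l=i(j_l)$, $A_l=T_1^{i_l}$ and $B_l=T_2^{j_l}$. Let $R_l$, $R_l'$ and $Y_l$ be the components $P_1^{i_l}$, $P_1^{i_{l+1}}$ and $P_2^{j_{l+1}}$ of the pair $P=P^{[j_l]}$. The choice of $k$ gives $\hat\lambda(P^{[j_l]})\le G(R_l',Y_l)$. Dropping non-negative terms from $C_{i_lj_l}$, we obtain

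$$D(B_l\|R_l)+\gamma D(B_{l+1}\|Y_l)+\gamma D(A_l\|R_l)+\mathbf 1\{i_{l+1}\ne i_l\}\gamma D(A_{l+1}\|R_l')<\xi(\gamma)G(R_l',Y_l).$$

Sum over the cycle and use $D(B_l\|R_l)+\gamma D(B_l\|Y_{l-1})\ge H(R_l,Y_{l-1})$. This gives

$$\sum_l\Big[H(R_l,Y_{l-1})+\gamma D(A_l\|R_l)+\mathbf 1\{i_l\ne i_{l-1}\}\gamma D(A_l\|R'_{l-1})-\xi(\gamma)G(R'_{l-1},Y_{l-1})\Big]<0.\tag{8}$$

If all $i_l$ are equal, then all $A_l$ are equal and $R_l'=R_l$. Lemma 2, applied to the pairs $(R_l,Y_{l-1})$ with the cyclic shift, contradicts (8).

Otherwise, cut the cycle into maximal arcs $l_0,\dots,l_1$ on which $i_l$ is constant. For each arc, apply Lemma 2 with $A=A_{l_0}$ to the pairs

$$(R'_{l_0-1},R'_{l_0-1}),\ (R_{l_0},Y_{l_0-1}),\ \dots,\ (R_{l_1},Y_{l_1-1}),$$

matching the second entry of each pair with the first entry of the cyclically preceding pair. The first pair has $H=0$. The term $G(R_{l_1},R'_{l_0-1})$ is non-negative and may be dropped. Also $R_l'=R_l$ for $l_0\le l<l_1$. It follows that each arc contributes a non-negative amount to (8), again a contradiction.

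By Theorem 1, $\xi(\gamma)\hat\lambda$ is attainable.

#### 3.3.2. Converse Part

Suppose that $c\hat\lambda$ is attainable. Let $Z_1$ and $Z_2$ be the point masses at the first two letters. For real $a$ and small $\delta>0$, let $\langle a\rangle:=(\frac12+\delta a,\frac12-\delta a,0,\dots,0)$. Then

$$D(\langle a\rangle\|\langle b\rangle)=2\delta^2(a-b)^2+O(\delta^3),\qquad G(\langle a\rangle,\langle b\rangle)=\frac{2\gamma\delta^2}{1+\gamma}(a-b)^2+O(\delta^3).\tag{9}$$

*Case (a).* Since $w(\mathcal L)<1$, some $j$ has $w(j)>\epsilon$. Let $P_1^i=\langle0\rangle$ for all $i$, let $P_2^j=\langle1+\gamma\rangle$, and let $P_2^k=Z_2$ for $k\ne j$. Let $T$ agree with $P$ except that $T_2^j=\langle\gamma\rangle$.

By (4) and (9), both $C_{1j}(T\|P)$ and $\hat\lambda(P)$ equal $2\delta^2\gamma(1+\gamma)+O(\delta^3)$. Theorem 1 forces $j\notin\mathcal F_{c\hat\lambda}(T)$. Letting $\delta\to0$ gives $c\le1$.

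*Case (b).* We use the following lemma.

**Lemma 3.** *Assume $w(\mathcal L)>\epsilon$. Let the distributions $A,B,B',R,R',Y,Y'$ depend on $\delta$, with $R\ne Y$ and $R'\ne Y'$. Suppose that, as $\delta\to0$, they converge to a common limit other than $Z_1$ and $Z_2$. Then, for small $\delta$,*

$$c\le\max\left\{\frac{\gamma D(A\|R)+D(B\|R)+\gamma D(B'\|Y)}{G(R,Y)},\ \frac{\gamma D(A\|R')+D(B'\|R')+\gamma D(B\|Y')}{G(R',Y')}\right\}.\tag{10}$$

**Proof.** Let $\mathcal K$ be a minimal subset of $\mathcal L$ that is not affordable. It contains two distinct elements $j$ and $j'$. Define $T$ by

- $T_1^1=A$, and $T_1^i=Z_1$ for $i\ge2$;
- $T_2^{j'}=B'$, $T_2^k=B$ for $k\in\mathcal K\setminus\{j'\}$, and $T_2^k=Z_2$ for $k\notin\mathcal K$.

Obtain $P$ from $T$ by replacing $T_1^1$ with $R$ and $T_2^{j'}$ with $Y$. As $\delta\to0$, we have $G(R,Y)\to0$, while $G(Z_1,Y)$, $G(R,Z_2)$ and $G(Z_1,Z_2)$ stay bounded away from zero. Taking $\mathcal B=\mathcal K\setminus\{j'\}$ in (4) therefore gives $\hat\lambda(P)\ge G(R,Y)$. For every $k\in\mathcal K\setminus\{j'\}$, the cost $C_{1k}(T\|P)$ is the first numerator in (10).

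Similarly, obtain $P'$ from $T$ by replacing $T_1^1$ with $R'$ and $T_2^j$ with $Y'$. Then $\hat\lambda(P')\ge G(R',Y')$, and $C_{1j'}(T\|P')$ is the second numerator.

If (10) failed, we would have $\mathcal K\subseteq\mathcal F_{c\hat\lambda}(T)$, contradicting Theorem 1. □

First take $A=\langle0\rangle$, $B=\langle\gamma+2\rangle$, $R=\langle2\rangle$ and $Y=\langle-\gamma-3\rangle$. Obtain $B',R',Y'$ from $B,R,Y$ by exchanging the first two letters. By (9), both ratios in (10) tend to

$$\frac{4\gamma+\gamma^2+\gamma}{\frac{\gamma}{1+\gamma}(\gamma+5)^2}=\frac{\gamma+1}{\gamma+5}.$$

Now let $|\mathcal X|\ge3$ and write $[\alpha,\beta]:=(\delta\alpha,\delta\beta,1-\delta\alpha-\delta\beta,0,\dots,0)$. Then

$$D([\alpha,\beta]\,\|\,[\alpha',\beta'])=\delta\, d(\alpha\|\alpha')+\delta\, d(\beta\|\beta')+O(\delta^2),$$

and the same holds for $G$ with $g$ in place of $d$.

Fix positive $p,r,y,z$ as in (6). Let $a=\sqrt{pr}$, and let $b$ and $b'$ be the minimizers in (2) for $h(p,z)$ and $h(r,y)$. Take

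$$A=[a,a],\qquad B=[b,b'],\qquad R=[p,r],\qquad Y=[y,z],$$

and again obtain $B',R',Y'$ by exchanging the first two letters. Both ratios in (10) tend to the ratio in (6). Hence $c\le\xi(\gamma)$. □

### 3.4. Evaluation of the Fraction

**Theorem 3.** *The function $\xi$ has the following properties.*

*(a) For all $\gamma>0$, $\ \frac13\min\{\gamma,\gamma^{-1}\}\le\xi(\gamma)\le\frac{\gamma+1}{\gamma+5}$.*

*(b) For $\frac25\le\gamma\le\frac94$, $\ \xi(\gamma)=\frac{\gamma+1}{\gamma+5}$.*

*(c) As $\gamma\to0$, $\ \xi(\gamma)\sim1/\log(1/\gamma)$.*

*(d) As $\gamma\to\infty$, $\ 1-\xi(\gamma)\sim c_0/\log\gamma$, where*

$$c_0:=\max_{t>0}\log\big[(1+t^{-1})(1-e^{-t})\big]=0.261\ldots$$

**Proof.** The upper bound in (a) follows from Theorem 2(b). For the lower bound, the variational forms (1)–(3) and Lemma 1 at $\gamma=1$ give

$$g\le\max\{1,\gamma\}\psi,\qquad h\ge\min\{1,\gamma\}\psi.$$

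By the Cauchy–Schwarz inequality,

$$\tfrac12\psi(p,r)+\psi(r,y)\ge\tfrac13\psi(p,y).\tag{11}$$

Applying (11) to $(p,r,y)$ and to $(r,p,z)$ in (6) proves (a). Parts (b), (c) and (d) are proved in Appendices B, C and D. □

**Remark 2.** In the range of (b), the two bounds in Theorem 2(b) coincide, so the binary alphabet is settled too. The value $(\gamma+1)/(\gamma+5)$ comes from the quadratic approximation (9). Parts (c) and (d) show that it is too optimistic at both ends, where rare letters cause a larger loss.

## 4. An Explicit Optimal Classifier for Equal Lengths

The test (5) involves an optimization over $\mathcal M$. For $\gamma=1$ this can be avoided. Define

$$\Lambda^n=2\iff\mathrm{MGJS}\big(q_{\boldsymbol t_1},q_{\boldsymbol x},\tfrac12\big)\ge\hat\lambda_{1/2}(\epsilon|q_{\boldsymbol t})-n^{-1/4}.\tag{12}$$

Both sides use the parameter $1/2$, although the true length ratio is $1$.

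**Theorem 4.** *Let $\gamma=1$. Then $\sup_P\beta_2(\Lambda^n|P)\le\epsilon+o(1)$, and for all $n$ and $P$,*

$$\beta_1(\Lambda^n|P)\le(n+1)^{(s+u+1)|\mathcal X|}\exp\Big\{-\frac n3\hat\lambda_1(\epsilon|P)+n^{3/4}\Big\}.$$

*In particular, $\Lambda^n$ attains $\xi^*=1/3$ whenever $w(\mathcal L)>\epsilon$.*

**Proof.** Suppose $\boldsymbol x$ comes from the second source, and let $J$ be its subclass. The set of $j$ with $\mathrm{MGJS}(q_{\boldsymbol t_1},q_{\boldsymbol t_2^j},\frac12)<\hat\lambda_{1/2}(\epsilon|q_{\boldsymbol t})$ is affordable and independent of $J$. So $J$ belongs to it with probability at most $\epsilon$. By Chebyshev's inequality, uniformly in $P$,

$$\Pr\{\|q_{\boldsymbol x}-q_{\boldsymbol t_2^J}\|_1>n^{-1/3}\}=O(n^{-1/3}).\tag{13}$$

GJS is a linear combination of entropies. Moving its second argument by at most $n^{-1/3}$ therefore changes it by $O(n^{-1/3}\log n)=o(n^{-1/4})$, uniformly. This proves the type-II bound.

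For the type-I bound, let $(Q,T)$ be test and training types for which $\Lambda^n=2$. Let $\mathcal B$ attain the maximum in (4) for $\hat\lambda_1(\epsilon|P)$. By (4) applied to $T$, there are $i'\in\mathcal S$ and $j\notin\mathcal B$ with $\mathrm{GJS}(T_1^{i'},T_2^j,\frac12)\le\hat\lambda_{1/2}(\epsilon|T)$. For every $i$, (1) and (12) give

$$D(Q\|P_1^i)+\tfrac12D(T_1^i\|P_1^i)\ge\mathrm{GJS}(T_1^i,Q,\tfrac12)\ge\mathrm{GJS}(T_1^{i'},T_2^j,\tfrac12)-n^{-1/4}.$$

Put $V=(T_1^{i'}+2T_2^j)/3$. Whether or not $i=i'$, it follows that

$$\begin{aligned}D(Q\|P_1^i)+D(T\|P)+n^{-1/4}&\ge\tfrac12D(T_1^{i'}\|P_1^{i'})+\tfrac12D(T_1^{i'}\|V)+D(T_2^j\|V)+D(T_2^j\|P_2^j)\\&\ge\sum_x\Big[\tfrac12\psi(P_1^{i'}(x),V(x))+\psi(V(x),P_2^j(x))\Big]\\&\ge\tfrac13G(P_1^{i'},P_2^j)\ \ge\ \tfrac13\hat\lambda_1(\epsilon|P).\end{aligned}$$

The second line uses (3). The third uses (11), Lemma 1 and $j\notin\mathcal B$.

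Given subclass $i$, the types $(Q,T)$ have probability at most $\exp\{-nD(Q\|P_1^i)-nD(T\|P)\}$ [12]. There are at most $(n+1)^{(s+u+1)|\mathcal X|}$ of them. Summing over types and averaging over $i$ completes the proof. □

**Remark 3.** The classifier of [1] ignores $\boldsymbol t_2$. In case (b) of Theorem 2, for any $\gamma$, a calibrated classifier that ignores either training set attains no positive fraction of $\hat\lambda$.

If it ignores $\boldsymbol t_2$, calibration at the pair with every $P_2^j$ replaced by $P_1^1$ gives $\liminf_n\beta_1(\phi^n|P)\ge v(1)(1-\epsilon)$ for every $P$.

If it ignores $\boldsymbol t_1$, fix distinct $P_2^1,\dots,P_2^u$. Since $w(\mathcal L)>\epsilon$, some $j\in\mathcal L$ is assigned to class 2 with probability bounded away from zero along a subsequence. Set $P_1^i=P_2^j$ for all $i$. Then $\hat\lambda(P)>0$, but $\beta_1(\phi^n|P)$ does not tend to zero.

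## 5. Numerical Calculation

Let $\gamma=1$, $s=1$, $w=(\frac12,\frac12)$ and $\epsilon=\frac12$. Consider Bernoulli subclasses with the following parameters.

| Pair | First source | Subclass 1 of second source | Subclass 2 of second source |
|---|---|---|---|
| $P$ | 0.54 | 0.56 | 0.42 |
| $P'$ | 0.46 | 0.58 | 0.44 |
| $T$ | 0.50 | 0.56 | 0.44 |

Under $P$ one should give up subclass 1, and under $P'$ subclass 2. In both cases $\hat\lambda\approx0.014458$.

When the training data look like $T$, a calibrated classifier cannot give up both. Its exponent at one of $P$ and $P'$ is therefore at most

$$C_{11}(T\|P)=C_{12}(T\|P')\approx0.004835.$$

The classifier (12) guarantees $\hat\lambda/3\approx0.004819$ at both.

The examples in [1] use $\gamma=2$ and $w=(\frac13,\frac16,\frac12)$. For these parameters, Theorems 2 and 3 give $\xi^*=1$ when $\epsilon<\frac13$ and $\xi^*=\frac37$ when $\epsilon\ge\frac13$.

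## 6. Conclusions

We determined how much of the exponent of [1] can be guaranteed by a classifier that must decide from data which subclasses to give up. If there is only one maximal affordable set, the whole exponent is attainable. Otherwise the fraction is $\xi(\gamma)$, which equals $1/3$ for equal lengths. This is a worst-case ratio, and a classifier may do better at particular sources.

We have not determined the full set of $\gamma$ for which $\xi(\gamma)=(\gamma+1)/(\gamma+5)$. For the binary alphabet with $\gamma\notin[2/5,9/4]$, we have only the two bounds in Theorem 2(b).

## Appendix A

**Proof of Theorem 1.** *Necessity.* Let a calibrated classifier attain $E$, and suppose $w(\mathcal F_E(T))>\epsilon$. Let $\mathbb Q_j$ be the law of the data when the training sequences come from $T$ and the test sequence comes from $T_2^j$. Then

$$\sum_{j\in\mathcal F_E(T)}w(j)\,\mathbb Q_j\{\phi^n=2\}\ge w(\mathcal F_E(T))-\beta_2(\phi^n|T).$$

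Hence there are $j\in\mathcal F_E(T)$ and $\kappa>0$ with $\mathbb Q_j\{\phi^n=2\}\ge\kappa$ along a subsequence.

Choose $P$ and $i$ with $C:=C_{ij}(T\|P)<E(P)$. Let $\mathbb P$ be the law of the data with training from $P$ and test sequence from $P_1^i$. Since $C<\infty$, we have $\mathbb Q_j\ll\mathbb P$. By the law of large numbers, $n^{-1}\log(d\mathbb Q_j/d\mathbb P)\to C$ in $\mathbb Q_j$-probability. For every $\eta>0$, along the subsequence,

$$\beta_1(\phi^n|P)\ge v(i)\,\mathbb P\{\phi^n=2\}\ge v(i)(\kappa-o(1))e^{-n(C+\eta)}.$$

This contradicts $C<E(P)$.

*Sufficiency.* The set $\mathcal F_E(q_{\boldsymbol t})$ is affordable and independent of the subclass of the test sequence. So (13) gives $\sup_P\beta_2\le\epsilon+o(1)$ for the test (5).

Next, the set $\{T:j\in\mathcal F_E(T)\}$ is open. Indeed, suppose $C_{ij}(T\|P)<E(P)$, and mix every component of $P$ with the uniform distribution in a small proportion $\eta$. Each relative entropy in $C_{ij}$ increases by at most $-\log(1-\eta)$. As $E$ is continuous, the strict inequality persists. For the new pair, which has full support, $C_{ij}$ is continuous in $T$.

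By the method of types [12] and $N\ge\gamma n$, we have $\beta_1(\phi^n|P)\le n^{O(1)}e^{-n\lambda_n}$, where

$$\lambda_n:=\min\big\{D(Q\|P_1^i)+\gamma D(T\|P):\ i\in\mathcal S,\ T\in\mathcal M,\ j\notin\mathcal F_E(T),\ \|Q-T_2^j\|_1\le n^{-1/3}\big\}.$$

Take minimizers along a subsequence realizing $\liminf_n\lambda_n$, with $i,j$ constant and $(Q,T)$ convergent. The limit satisfies $Q=T_2^j$ and, by the openness just proved, $j\notin\mathcal F_E(T)$. Lower semicontinuity gives $\liminf_n\lambda_n\ge C_{ij}(T\|P)\ge E(P)$. □

**Proof of Corollary 1.** A uniformly best classifier attains every $E_{\mathcal B}$ with $\mathcal B$ affordable, and hence attains $\hat\lambda$. By Theorem 2(b), this is impossible if $w(\mathcal L)>\epsilon$.

If $w(\mathcal L)\le\epsilon$, use (5) with $\mathcal L$ in place of $\mathcal F_E(q_{\boldsymbol t})$. By the argument above, this test is calibrated and has exponent at least

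$$\min_{i\in\mathcal S,\ j\notin\mathcal L}\ \min_V\big\{D(V\|P_1^i)+\gamma D(V\|P_2^j)\big\}.$$

Conversely, let $E$ be attainable and $j\notin\mathcal L$. Theorem 1 gives $j\notin\mathcal F_E(T)$ for every $T$. Taking $T$ to be $P$ with $P_2^j$ replaced by $V$ yields $E(P)\le D(V\|P_1^i)+\gamma D(V\|P_2^j)$ for all $i$ and $V$. □

## Appendix B

**Proof of Theorem 3(b).** Put $\zeta=(\gamma+1)/(\gamma+5)$, so that $\zeta<1/2$ in the given range. For $p,r>0$, define the homogeneous function

$$K(p,r):=\frac1\gamma\sup_{y>0}\{\zeta g(p,y)-h(r,y)\}.$$

By (6), it suffices to show

$$K(p,r)+K(r,p)\le\psi(p,r).\tag{A1}$$

We do this by comparing mixed derivatives.

*Step 1: the maximizer.* Take $(p,r)=(1,t)$, and define

$$\omega(y):=1-\frac\zeta\gamma\log\frac{(1+\gamma)y}{\gamma+y},\qquad\tau(y):=y\,\omega^{1+\gamma},\qquad I(y):=(\gamma+y)\omega-\zeta(1+\gamma).$$

Then $\omega(1)=1$, $\omega'=-\zeta/(y(\gamma+y))$, and $\omega>1-\zeta>\zeta$. The inequality $\log x\le x-1$ gives $I\ge(1-\zeta)(\gamma+y)>0$. Hence $\tau'=\omega^\gamma I/(\gamma+y)>0$, and $\tau$ is an increasing diffeomorphism of $(0,\infty)$ with $\tau(1)=1$.

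The derivative of $\zeta g(1,y)-h(t,y)$ in $y$ is $\gamma[(t/y)^{1/(1+\gamma)}-\omega(y)]$, which has the sign of $t-\tau(y)$. The maximizer is therefore $y=\tau^{-1}(t)$. In particular, $K$ is smooth, and $K$ and its gradient vanish on the diagonal.

*Step 2: the mixed derivative.* From now on $y=\tau^{-1}(t)$. The envelope theorem gives $K_1(1,t)=\zeta\log\frac{1+\gamma}{\gamma+y}$. Differentiating in $t$ yields $-K_{12}(1,t)=1/M(t)$, where

$$M(t)=\frac{\omega^\gamma I}{\zeta}=\frac{t+\gamma\omega^{1+\gamma}-\zeta(1+\gamma)\omega^\gamma}{\zeta},\qquad M(1)=4.$$

Using $d\omega/dt=-\zeta/(y\omega^\gamma I)$, we find

$$M'(t)=\frac1\zeta-\frac\gamma W,\qquad W:=\frac{y\omega I}{(1+\gamma)(\omega-\zeta)}=y\omega\left[1+\frac{(y-1)\omega}{(1+\gamma)(\omega-\zeta)}\right]>0.$$

If $t\ge1$, then $y\ge1$ and $\omega\le1$, so $W\ge y\omega\ge t\ge\sqrt t$. If $t\le1$, all these inequalities reverse. Integrating from $1$ gives, in both cases,

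$$M(t)\ge4+\frac{t-1}{\zeta}-2\gamma(\sqrt t-1)=4\sqrt t\,(\alpha+\nu\sinh\theta),\tag{A2}$$

where

$$e^\theta=\sqrt t,\qquad\alpha=1+\mu(\cosh\theta-1),\qquad\mu=1+\frac\gamma2,\qquad\nu=\frac2{1+\gamma}-\frac{1+\gamma}2.$$

*Step 3: symmetrization.* The function $2\nu^2=\frac{(1+\gamma)^2}2+\frac8{(1+\gamma)^2}-4$ is convex in $\gamma$. At $\gamma=2/5$ and $\gamma=9/4$ it is less than $1.07$ and $2.04$, while the affine function $\mu$ equals $1.2$ and $2.125$. Thus $\mu\ge2\nu^2$ on the whole range. Since $\alpha\ge\cosh\theta$,

$$\alpha^2-\alpha=\mu\alpha(\cosh\theta-1)\ge2\nu^2\cosh\theta\,(\cosh\theta-1)\ge\nu^2\sinh^2\theta.$$

Hence $\alpha\pm\nu\sinh\theta>0$, and the reciprocals of these two numbers sum to at most $2$. By homogeneity and (A2), with $e^\theta=\sqrt{r/p}$,

$$-K_{12}(p,r)-K_{12}(r,p)\le\frac1{4\sqrt{pr}}\left[\frac1{\alpha+\nu\sinh\theta}+\frac1{\alpha-\nu\sinh\theta}\right]\le\frac1{2\sqrt{pr}}=-\psi_{12}(p,r).$$

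Lemma 1(a), applied to $\psi(p,r)-K(p,r)-K(r,p)$, now gives (A1). □

## Appendix C

**Proof of Theorem 3(c).** Let $L=\log(1+1/\gamma)$, so that $g(p,0)=\gamma Lp$. The choice $(p,r,y,z)=(1,0,0,1)$ in (6) gives $\xi(\gamma)\le1/L$.

For the lower bound, fix $\delta\in(0,1)$. As $\gamma\to0$, we have $h(1,t)/\gamma\to t-1-\log t$. We can therefore fix $\eta\in(0,\delta^2)$ such that $h(1,\eta/\delta^2)\ge\gamma/\delta^2$ for all small $\gamma$. There is a constant $M_\eta$ with $d(p\|y)\le M_\eta\psi(p,y)$ whenever $y\ge\eta p$. By (1)–(3), we also have $g(p,y)\le\gamma d(p\|y)$, and $h\ge\gamma\psi$ for $\gamma\le1$.

Let $p,r,y>0$. If $y\ge\eta p$, then

$$g(p,y)\le\gamma M_\eta\psi(p,y)\le2M_\eta[\gamma\psi(p,r)+h(r,y)].$$

If $y<\eta p$, then $g(p,y)\le\gamma Lp$, and there are two possibilities.

- If $r\le\delta^2p$, then $p\le\psi(p,r)/(1-\delta)^2$.
- If $r>\delta^2p$, then $h(r,y)\ge r\,h(1,\eta/\delta^2)\ge\gamma p$.

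In every case,

$$g(p,y)\le\frac L{(1-\delta)^2}\big[\gamma\psi(p,r)\mathbf 1\{r<p\}+h(r,y)\big]+2M_\eta\big[\gamma\psi(p,r)+h(r,y)\big].$$

Adding the same inequality for $(r,p,z)$ gives $1/\xi(\gamma)\le L/(1-\delta)^2+4M_\eta$. Let $\gamma\to0$ and then $\delta\to0$. □

## Appendix D

**Proof of Theorem 3(d).** Let $L=\log\gamma$ and $\Gamma(a)=(1+a)\log(1+a)-a\log a\ge0$. From (1) and (2),

$$g(a/\gamma,1)=L-\Gamma(a)+(1+a)\log(1+1/\gamma),\qquad h(b/\gamma,1)=L-1-\log b+o(1).\tag{A3}$$

The second formula holds uniformly for $b_0\le b\le\sqrt\gamma$, for any fixed $b_0>0$.

For $0\le\delta<1$, define

$$c_\delta:=\sup_{a\ge0,\,b>0}\{1+\log b-\Gamma(a)-(1-\delta)\psi(a,b)\}.$$

Substitute $-\Gamma(a)=\sup_{t>0}\{\log(1-e^{-t})-ta\}$, and optimize over $a$ and then over $b$. This gives

$$c_\delta=\sup_{t>0}\log\Big[(1-e^{-t})\Big(\frac1t+\frac1{1-\delta}\Big)\Big].$$

So $c_0>0$ is the constant in the theorem, and $c_\delta\to c_0$ as $\delta\to0$.

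*Upper bound on $\xi$.* For fixed $a,b$, take $(p,r,y,z)=(a/\gamma,b/\gamma,1,a/\gamma)$ in (6). By (A3),

$$\xi(\gamma)\le\frac{L-1-\log b+\psi(a,b)+o(1)}{L-\Gamma(a)}.$$

Optimizing over $a,b$ gives $\liminf_{\gamma\to\infty} L(1-\xi(\gamma))\ge c_0$.

*Lower bound on $\xi$.* Fix $c>c_0$, and choose $\delta\in(0,\frac12)$ with $c_\delta<c$. We claim that, for large $\gamma$ and all $p,r,y>0$,

$$\Big(1-\frac cL\Big)g(p,y)\le h(r,y)+\kappa\gamma\psi(p,r),\qquad\kappa:=\begin{cases}1-\delta,&r>p,\\ \delta,&r\le p.\end{cases}\tag{A4}$$

Adding (A4) for $(p,r,y)$ and $(r,p,z)$ gives $\xi(\gamma)\ge1-c/L$, as required.

To prove (A4), normalize $y=1$ and suppose that it fails along a sequence $\gamma\to\infty$. Put $a=\gamma p$ and $b=\gamma r$. After passing to a subsequence, either $a$ is bounded or $a\to\infty$.

*Case 1: $a$ is bounded.* The left side of (A4) is $L-\Gamma(a)-c+o(1)$. Failure forces $\delta\psi(a,b)\le L$, so $b=O(L)$. It also forces $b\ge e^{-1}$ eventually, because otherwise $h(r,1)\ge h(e^{-1}/\gamma,1)=L+o(1)$. Thus (A3) applies and gives

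$$c\le1+\log b-\Gamma(a)-\kappa\psi(a,b)+o(1).$$

If $b>a$, the right side is at most $c_\delta+o(1)$ by definition. If $b\le a$, it is at most $1+\log a-\Gamma(a)+o(1)\le c_\delta+o(1)$. Both contradict $c>c_\delta$.

*Case 2: $a\to\infty$.* Let $\ell=g_1(p,1)=\gamma\log\frac{(1+\gamma)p}{\gamma p+1}$. The inequality $\log(1+x)\le x$ gives $|\ell|\le|p-1|/p$, so $\ell/\gamma\to0$.

By Lemma 1 and convexity, $h(r,1)\ge g(r,1)\ge g(p,1)+\ell(r-p)$. Completing the square in $\sqrt r-\sqrt p$ gives, for large $\gamma$,

$$\ell(r-p)+\delta\gamma\psi(p,r)\ge-\frac{p\ell^2}{\delta\gamma+\ell}\ge-\frac{2(p-1)^2}{\delta\gamma p}.$$

Failure of (A4) therefore implies

$$\frac cL\,g(p,1)<\frac{2(p-1)^2}{\delta\gamma p}.\tag{A5}$$

If $p\le\gamma^{-1/2}$, the right side is at most $2/(\delta a)\to0$. The left side is at least $c\,g(\gamma^{-1/2},1)/L$, which tends to $c/2$ by (A3). This is impossible for large $\gamma$.

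If $p>\gamma^{-1/2}$, use $d\ge\psi$ and $\gamma\ge1$ in (1) to obtain $g(p,1)\ge\psi(p,1)/2$. Then (A5) gives

$$\frac c{2L}<\frac{2(1+\sqrt p)^2}{\delta\gamma p}=O(\gamma^{-1/2}),$$

which is also impossible. This proves (A4). □
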